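# A Short Proof of the Variance Bound for Finite Population Regression Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression adjustment uses covariates to make a randomized experiment more precise. Ghadiri, Arbour, Mai, Musco and Rao proved a non-asymptotic variance bound for an unbiased estimator of the average treatment effect that fits a ridge regression on each half of a random split and uses it to adjust the other half. Their proof rests on ridge leverage score sampling, and hence on matrix concentration. We prove the bound for the same estimator from the normal equations and Jensen's inequality. The resulting guarantee has no failure event, needs no logarithmic factor, and has smaller constants. We also give elementary proofs, with different sampling procedures, of their two guarantees for experiments on a subpopulation.

## 1 Introduction

Random assignment makes it possible to estimate treatment effects without bias, and covariates can be used to lower the variance of the estimate. They can enter before the experiment, as in the Gram–Schmidt walk design of Harshaw et al. [6], or afterwards, through regression adjustment.

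Ghadiri et al. [5] analyze the second approach for a fixed population, with no model for the outcomes. Their central result, Theorem 2 of [5], bounds the variance of a two-fold estimator by the error of the best regularized linear fit. The difficulty is to show that a regression fitted on one half of the population predicts well on the other half. They handle this by importing sampling theorems from randomized numerical linear algebra. We show that it is enough to move one unit across the split.

### 1.1 Problem Statement

There are $n\ge2$ units. Unit $i$ has covariates $\mathbf x_i\in\mathbb R^d$, forming row $i$ of a nonzero matrix $\mathbf X$, and fixed potential outcomes $y_i^{(1)},y_i^{(0)}$. An experiment reveals at most one outcome per unit. Put

$$\mathbf t=\mathbf y^{(1)}-\mathbf y^{(0)},\qquad \boldsymbol\mu=\mathbf y^{(1)}+\mathbf y^{(0)},\qquad \tau=\frac1n\sum_i t_i,\qquad \zeta=\max_i\|\mathbf x_i\|_2 .$$

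The targets are the *individual treatment effect* (ITE) vector $\mathbf t$ and the *average treatment effect* (ATE) $\tau$.

---
**Algorithm 1:** ATE estimation by cross adjustment [5], with penalty $\rho>0$

1. Draw $\mathbf z\in\{-1,1\}^n$ uniformly, and treat unit $i$ if $z_i=1$. Let $u_i=\mu_i+z_it_i$, which is twice the observed outcome.
2. Independently draw a uniformly random subset $S\subseteq[n]$, with complement $\overline S$.
3. For $T\in\{S,\overline S\}$, compute $\mathbf b_T=\arg\min_{\mathbf b}\sum_{j\in T}(u_j-\mathbf x_j^\top\mathbf b)^2+\rho\|\mathbf b\|_2^2$.
4. Return $\widehat\tau=\frac1n\sum_{i\in \overline S}z_i(u_i-\mathbf x_i^\top\mathbf b_S)+\frac1n\sum_{i\in S}z_i(u_i-\mathbf x_i^\top\mathbf b_{\overline S})$.
---

Theorem 2 of [5] states that $\widehat\tau$ is unbiased and that, for $\epsilon,\delta\in(0,1]$, some event $\mathcal E$ of probability at least $1-\delta$ satisfies

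$$\mathbb E\big[(\widehat\tau-\tau)^2\mid\mathcal E\big]\le\frac{8(1+\epsilon)}{n^2}\min_{\mathbf b}\Big(\|\mathbf X\mathbf b-\boldsymbol\mu\|_2^2+100\log(n/\delta)\,\zeta^2\|\mathbf b\|_2^2\Big)+\frac{32d}{n^2}\|\mathbf t\|_\infty^2. \tag{1}$$

In our scaling, the penalty used in the proof in [5] is $\rho=25\zeta^2\log n$. The pseudocode there lists another value, which we treat in Appendix C.

### 1.2 Our Contributions

#### 1.2.1 Full Observation

Our main contribution is a short proof of the following stronger form of (1).

**Theorem 1** (ATE Estimation – Full Observation). *Let $\rho>0$ and $\kappa=1+\zeta^2/\rho$. Algorithm 1 is unbiased, and*

$$\mathbb E\big[(\widehat\tau-\tau)^2\big]\le\frac{2\kappa^2}{n^2}\min_{\mathbf b}\Big(\|\mathbf X\mathbf b-\boldsymbol\mu\|_2^2+2\rho\|\mathbf b\|_2^2\Big)+\frac{4\kappa^2d}{n^2}\|\mathbf t\|_\infty^2. \tag{2}$$

*In particular, whenever $\zeta^2\le\rho\le50\zeta^2\log(n/\delta)$, inequality (1) holds for every $\epsilon$, with $\mathcal E$ the whole sample space.*

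This range contains $25\zeta^2\log n$, and the choice $\rho=\zeta^2$ removes the logarithm. An optional further step (Section 4.3) replaces $2\kappa^2$ by $\kappa^2$. For $\rho=25\zeta^2\log n$, the coefficient of the fit error is then below $1.12$ and tends to $1$. So the factor of about $8$ that [5] reports between its bound and that of the Gram–Schmidt walk comes from the analysis.

The closest earlier argument is that of Abadie et al. [1], who adjust each unit by a ridge regression on all the other units. They derive an exact variance formula, with a term for each pair of units, and bound it using ridge leverage scores. This is the simplest previous route we know to a bound of the form (1) under independent assignment, but it concerns a different estimator. Our proof shares its rank-one update. It needs no computation of covariances between units, and it applies to Algorithm 1 itself.

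Bounding prediction error through leave-one-out stability is an established method. For ridge regression, see Zhang [11], Vaškevičius and Zhivotovskiy [9], and Mourtada and Rosasco [8]. The last of these uses it expressly to avoid matrix concentration for i.i.d. data, and obtains the analogue of our factor $\kappa^2$. Cohen et al. [2] analyze uniform row sampling by a related argument that adds one row to the sample. Our contribution is to adapt this method to the two sources of randomness in Algorithm 1.

#### 1.2.2 Partial Observation

The other two headline results of [5] assert the existence of accurate estimators that observe few units. These also have proofs without matrix concentration. Here, unlike in Theorem 1, our algorithms differ from those of [5].

**Theorem 2** (ITE Estimation). *For $\epsilon,\alpha\in(0,1]$, there is an algorithm that observes $O(d\log(2d)+d/\epsilon+\alpha n)$ units and returns $\widehat{\mathbf t}$ with*

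$$\mathbb E\|\widehat{\mathbf t}-\mathbf t\|_2^2\le(1+\epsilon)\min_{\mathbf b}\|\mathbf X\mathbf b-\mathbf t\|_2^2+\frac d\alpha\|\boldsymbol\mu\|_\infty^2 .$$

**Theorem 3** (ATE Estimation – Partial Observation). *For $m\in[n]$, there is an algorithm that observes $O(d\log(2d)+m)$ units and returns an unbiased $\widehat\tau$ with*

$$\mathbb E\big[(\widehat\tau-\tau)^2\big]\le\frac1{mn}\Big(\|\boldsymbol\mu\|_2^2+\min_{\mathbf b\in\mathbb R^d,\,c\in\mathbb R}\|\mathbf X\mathbf b+c\mathbf 1-\mathbf t\|_2^2\Big).$$

Theorem 2 gives the guarantee of [5, Theorem 1] without conditioning. The bound in [5, Theorem 3] is a sum of nonnegative terms. One is at least $\|\boldsymbol\mu\|_\infty^2/m$, and another is at least $1/(mn)$ times the squared error of an affine fit to $\mathbf t$. These two already dominate the bound in Theorem 3, so that guarantee follows too, without the Gram–Schmidt walk.

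### 1.3 Roadmap

Section 2 describes the ideas and Section 3 fixes notation. Section 4 proves Theorem 1. Appendices A and B prove Theorems 2 and 3, and Appendix C matches our parameters with those of [5].

## 2 Technical Overview

### 2.1 ATE with Full Observation

The variance of Algorithm 1 is controlled by the error of $\mathbf b_S$ on the units *outside* $S$. The error on the units *inside* $S$ is easy to bound, because ridge regression minimizes a loss on those units.

The proof in [5] first bounds the ridge leverage scores. It then invokes a theorem on subsampled regression, along with a spectral comparison of the sampled and full Gram matrices. Both hold only with high probability, which is the source of $\mathcal E$ and of the logarithm in (1).

We compare the two errors only on average over $S$. Inserting a unit $i$ into the training set reduces its mean squared error by a factor of at most $\kappa^2$. All subsets are equally likely, so a random set that omits $i$ becomes, after this insertion, a random set that contains $i$. Hence the expected error outside $S$ is at most $\kappa^2$ times the expected error inside $S$.

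### 2.2 Estimation with Partial Observation

As in [5], we use the pseudo-outcomes $\mathbf v=\mathbf z\odot\mathbf u$, where $\odot$ is the entrywise product. Their mean is $\mathbf t$. Given $\mathbf z$, the task is to approximate a projection of $\mathbf v$ from a few of its entries. We interpolate on a small random set, and then repeatedly add an unbiased estimate of the remaining error. The analysis uses only second moments.

## 3 Preliminaries

**Notation.** For $T\subseteq[n]$, we write $\mathbf X_T$ and $\boldsymbol\mu_T$ for the restrictions to the rows in $T$, and similarly for other data. Column $j$ of $\mathbf M$ is $\mathbf M_{:,j}$. The ridge solution $\mathbf b_T$ is defined for every $T$ by the normal equations

$$\mathbf A_T\mathbf b_T=\sum_{j\in T}u_j\mathbf x_j,\qquad \mathbf A_T:=\rho\mathbf I+\sum_{j\in T}\mathbf x_j\mathbf x_j^\top. \tag{3}$$

Its error at unit $i$ is

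$$e_i(T):=\mu_i-\mathbf x_i^\top\mathbf b_T .$$

This depends on $\mathbf z$ only through $\mathbf z_T$.

**Random signs.** For fixed $\mathbf a,\mathbf c,\mathbf M$, independence of the signs gives

$$\mathbb E\|\mathbf a\pm\mathbf M(\mathbf z\odot\mathbf c)\|_2^2=\|\mathbf a\|_2^2+\sum_jc_j^2\|\mathbf M_{:,j}\|_2^2\le\|\mathbf a\|_2^2+\|\mathbf c\|_\infty^2\|\mathbf M\|_F^2. \tag{4}$$

## 4 Average Treatment Effect Estimation

We first prove two facts about a fixed training set, with expectations over $\mathbf z$ alone. We then average over the split.

### 4.1 Random Vector Regression

The first fact is a ridge version of [5, Theorem 8].

**Lemma 4** (Error on the training set). *For all $T\subseteq[n]$ and $\mathbf b\in\mathbb R^d$,*

$$\sum_{i\in T}\mathbb E\,e_i(T)^2\le\|\mathbf X_T\mathbf b-\boldsymbol\mu_T\|_2^2+\rho\|\mathbf b\|_2^2+d\|\mathbf t\|_\infty^2 .$$

*Proof.* Let $\mathbf H=\mathbf X_T\mathbf A_T^{-1}\mathbf X_T^\top$. By (3),

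$$(e_i(T))_{i\in T}=(\mathbf I-\mathbf H)\boldsymbol\mu_T-\mathbf H(\mathbf z_T\odot\mathbf t_T).$$

The first vector is the residual of the ridge regression of $\boldsymbol\mu_T$ on $\mathbf X_T$. Its squared norm is at most the minimum of that ridge objective, and so at most $\|\mathbf X_T\mathbf b-\boldsymbol\mu_T\|_2^2+\rho\|\mathbf b\|_2^2$. The symmetric matrix $\mathbf H$ has at most $d$ nonzero eigenvalues, each of the form $\sigma^2/(\sigma^2+\rho)$ for a singular value $\sigma$ of $\mathbf X_T$. Thus $\|\mathbf H\|_F^2\le d$, and (4) gives the claim. $\square$

**Lemma 5** (Inserting one unit). *If $i\notin T$ and $T'=T\cup\{i\}$, then $\mathbb E\,e_i(T)^2\le\kappa^2\,\mathbb E\,e_i(T')^2$.*

*Proof.* Subtracting the normal equations for $T$ from those for $T'$ gives

$$\mathbf A_T(\mathbf b_{T'}-\mathbf b_T)=(u_i-\mathbf x_i^\top\mathbf b_{T'})\,\mathbf x_i=\big(e_i(T')+z_it_i\big)\mathbf x_i .$$

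Multiply by $\mathbf x_i^\top\mathbf A_T^{-1}$ and put $\gamma=\mathbf x_i^\top\mathbf A_T^{-1}\mathbf x_i$. This yields

$$e_i(T)=(1+\gamma)\,e_i(T')+\gamma z_it_i .$$

The number $\gamma$ is nonrandom, and $0\le\gamma\le\zeta^2/\rho$ because $\mathbf A_T\succeq\rho\mathbf I$. The left side does not depend on $z_i$, so averaging over $z_i$ gives $e_i(T)=(1+\gamma)\,\mathbb E_{z_i}e_i(T')$. Square, apply Jensen's inequality, and average over the other signs. $\square$

### 4.2 Full Observation ATE

*Proof of Theorem 1.* Let $D_T=\sum_{i\notin T}z_ie_i(T)$. Since $z_iu_i=t_i+z_i\mu_i$,

$$n(\widehat\tau-\tau)=D_S+D_{\overline S}.$$

For fixed $T$ and $\mathbf z_T$, the quantity $D_T$ is a sum of independent signs with fixed coefficients. Hence $\mathbb E D_T=0$, which proves unbiasedness, and $\mathbb E D_T^2=\sum_{i\notin T}\mathbb E\,e_i(T)^2$.

For each $i$, the map $T\mapsto T\cup\{i\}$ is a bijection from the sets that omit $i$ to the sets that contain $i$. Applying Lemma 5 and then Lemma 4, we get for every $\mathbf b$

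$$\begin{aligned}
\mathbb E D_S^2=2^{-n}\sum_T\sum_{i\notin T}\mathbb E\,e_i(T)^2
&\le\kappa^2\,2^{-n}\sum_{T'}\sum_{i\in T'}\mathbb E\,e_i(T')^2\\
&\le\kappa^2\Big(\tfrac12\|\mathbf X\mathbf b-\boldsymbol\mu\|_2^2+\rho\|\mathbf b\|_2^2+d\|\mathbf t\|_\infty^2\Big).
\end{aligned}\tag{5}$$

The factor $\frac12$ appears because each unit lies in half of the sets. Finally, $D_S$ and $D_{\overline S}$ have the same distribution, so $\mathbb E(D_S+D_{\overline S})^2\le4\,\mathbb E D_S^2$. This proves (2).

If $\zeta^2\le\rho\le50\zeta^2\log(n/\delta)$, then $\kappa^2\le4$ and $2\rho\le100\zeta^2\log(n/\delta)$, so (2) implies (1). $\square$

### 4.3 The Leading Constant

The following refinement is not needed for (1).

**Proposition 6.** *Inequality (2) holds with $\kappa^2$ in place of $2\kappa^2$.*

*Proof.* The quantity $D_T$ is linear in the pair $(\boldsymbol\mu,\mathbf t)$. Write $D_T=L_T+Q_T$, where $L_T$ and $Q_T$ are its values at $(\boldsymbol\mu,\mathbf 0)$ and $(\mathbf 0,\mathbf t)$. Given $S$, the terms $L_S$ and $L_{\overline S}$ are linear forms in disjoint sets of signs, so they are orthogonal. Both are odd in $\mathbf z$, while $Q_S$ and $Q_{\overline S}$ are even. Therefore

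$$\mathbb E(D_S+D_{\overline S})^2=2\,\mathbb E L_S^2+\mathbb E(Q_S+Q_{\overline S})^2\le2\,\mathbb E L_S^2+4\,\mathbb E Q_S^2 .$$

Apply (5) to $(\boldsymbol\mu,\mathbf 0)$ with arbitrary $\mathbf b$, and to $(\mathbf 0,\mathbf t)$ with $\mathbf b=\mathbf 0$. $\square$

## 5 Conclusion

The variance bound for two-fold regression adjustment does not require either half of the population to approximate the whole spectrally. It follows from the stability of ridge regression under the insertion of one unit, together with the symmetry of the split. This argument also makes the bound unconditional and brings its leading constant close to one.

## References

[1] A. Abadie, M. Ghadiri, A. Jadbabaie, and M. JafariNodeh. Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials. arXiv:2511.03236, 2025.

[2] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

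[3] M. Dereziński and M. K. Warmuth. Unbiased estimates for linear regression via volume sampling. *NeurIPS*, 2017.

[4] E. N. Epperly, G. Goldshlager, and R. J. Webber. Randomized Kaczmarz with tail averaging. arXiv:2411.19877, 2024.

[5] M. Ghadiri, D. Arbour, T. Mai, C. Musco, and A. B. Rao. Finite population regression adjustment and non-asymptotic guarantees for treatment effect estimation. *NeurIPS*, 2023.

[6] C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 2024.

[7] D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. arXiv:1705.04567, 2017.

[8] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

[9] T. Vaškevičius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. arXiv:2009.09304, 2020.

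[10] G. W. Wasilkowski and H. Woźniakowski. The power of standard information for multivariate approximation in the randomized setting. *Mathematics of Computation*, 76:965–988, 2007.

[11] T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 15(6):1397–1437, 2003.

## A Individual Treatment Effect Estimation

The sampling procedure is built from known parts, and we include their proofs. Its starting point is the volume sampling estimator of Dereziński and Warmuth [3]. Its correction step is due to Wasilkowski and Woźniakowski [10]; see also Krieg [7, Lemma 1]. Epperly et al. [4, Appendix C] similarly refine a volume sample by an iterative method.

Let $\mathbf U\in\mathbb R^{n\times r}$ have orthonormal columns, let $\mathbf P=\mathbf U\mathbf U^\top$, and fix $\mathbf v\in\mathbb R^n$. We use two operations.

- **Interpolation.** Draw an $r$-element set $B\subseteq[n]$ with probability $\det(\mathbf U_B)^2$, and return $\mathbf U\mathbf U_B^{-1}\mathbf v_B$. These probabilities sum to one by the Cauchy–Binet formula, $\sum_B\det(\mathbf M_B)^2=\det(\mathbf M^\top\mathbf M)$ for $\mathbf M\in\mathbb R^{n\times r}$.
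- **Correction of size $k$.** Given $\mathbf w$ in the range of $\mathbf P$, draw $i_1,\dots,i_k$ independently with probabilities $q_i=P_{ii}/r$, and return
$$\mathbf w'=\mathbf w+\frac1k\sum_{s=1}^k\frac{v_{i_s}-w_{i_s}}{q_{i_s}}\,\mathbf P_{:,i_s}.$$

The sampled indices do not depend on $\mathbf v$, so all of them can be drawn before the experiment.

**Lemma 7.** *Let $R=\|\mathbf v-\mathbf P\mathbf v\|_2^2$.*

*(a) For fixed $\mathbf w$, a correction of size $k$ satisfies $\mathbb E\mathbf w'=\mathbf P\mathbf v$ and $\mathbb E\|\mathbf w'-\mathbf P\mathbf v\|_2^2\le\frac rk\|\mathbf v-\mathbf w\|_2^2$.*

*(b) Interpolation followed by $J=\lceil\log_2(r+1)\rceil$ corrections of size $2r$ reads $O(r\log(2r))$ entries of $\mathbf v$ and returns $\mathbf w$ with $\mathbb E\|\mathbf v-\mathbf w\|_2^2\le3R$.*

*Proof.* (a) We have $\|\mathbf P_{:,i}\|_2^2=P_{ii}=rq_i$, so columns with $q_i=0$ vanish. Each of the $k$ independent summands therefore has mean $\mathbf P(\mathbf v-\mathbf w)=\mathbf P\mathbf v-\mathbf w$ and expected squared norm at most $r\|\mathbf v-\mathbf w\|_2^2$. Averaging divides the variance by $k$.

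(b) Let $\mathbf g=\mathbf v-\mathbf P\mathbf v$, and let $\mathbf U^{(j)}$ be $\mathbf U$ with column $j$ replaced by $\mathbf g$. Its columns are orthogonal, so its Gram determinant is $R$. The interpolant $\mathbf w_0$ satisfies $\mathbf w_0-\mathbf P\mathbf v=\mathbf U\mathbf U_B^{-1}\mathbf g_B$. By Cramer's rule and Cauchy–Binet,

$$\mathbb E\|\mathbf w_0-\mathbf P\mathbf v\|_2^2=\mathbb E\sum_{j=1}^r\frac{\det(\mathbf U_B^{(j)})^2}{\det(\mathbf U_B)^2}\le\sum_{j=1}^r\sum_B\det(\mathbf U_B^{(j)})^2=rR .$$

Let $a_s$ be the expected squared distance to $\mathbf v$ after $s$ corrections. Pythagoras' theorem and (a) give $a_0\le(r+1)R$ and $a_{s+1}\le R+a_s/2$. Thus $a_J\le2R+2^{-J}(r+1)R\le3R$. $\square$

We apply the lemma conditionally on $\mathbf z$, with $\mathbf v=\mathbf z\odot\mathbf u=\mathbf t+\mathbf z\odot\boldsymbol\mu$. Reading $v_i$ requires one outcome of unit $i$, which is reused if $i$ is drawn again. Put $\Delta=\|\mathbf t-\mathbf P\mathbf t\|_2^2$. The columns of $\mathbf I-\mathbf P$ have norm at most one and $\|\mathbf P\|_F^2=r$, so (4) gives

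$$\mathbb E R\le\Delta+\|\boldsymbol\mu\|_2^2,\qquad \mathbb E\|\mathbf P\mathbf v-\mathbf t\|_2^2\le\Delta+r\|\boldsymbol\mu\|_\infty^2. \tag{6}$$

*Proof of Theorem 2.* Let $\mathbf P$ project onto the column space of $\mathbf X$, so that $r\le d$ and $\Delta=\min_{\mathbf b}\|\mathbf X\mathbf b-\mathbf t\|_2^2$. If $\alpha\ge\frac12$, observe all $n\le2\alpha n$ units and return $\mathbf P\mathbf v$. The claim follows from (6).

Otherwise, compute $\mathbf w$ as in Lemma 7(b). Obtain $\widehat{\mathbf t}$ from it by one more correction, of size $k=\lceil\max\{3d/\epsilon,\,6\alpha n\}\rceil$. Since $\mathbb E[\widehat{\mathbf t}\mid\mathbf z]=\mathbf P\mathbf v$,

$$\begin{aligned}\mathbb E\|\widehat{\mathbf t}-\mathbf t\|_2^2&=\mathbb E\|\mathbf P\mathbf v-\mathbf t\|_2^2+\mathbb E\|\widehat{\mathbf t}-\mathbf P\mathbf v\|_2^2\\&\le\Delta+d\|\boldsymbol\mu\|_\infty^2+\frac{3d}k\big(\Delta+n\|\boldsymbol\mu\|_\infty^2\big).\end{aligned}$$

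The claim follows because $3d/k\le\epsilon$ and $d+3dn/k\le d+d/(2\alpha)\le d/\alpha$. $\square$

## B ATE with Partial Observation

We use the fitted vector as a control variate, a standard technique (see [7, Section 4]).

*Proof of Theorem 3.* The average $\overline v=\frac1n\sum_iv_i=\tau+\mathbf z^\top\boldsymbol\mu/n$ has mean $\tau$ and variance $\|\boldsymbol\mu\|_2^2/n^2$. If $m>n/2$, observe all units and return $\overline v$.

Otherwise, let $\mathbf P$ project onto the span of $\mathbf 1$ and the columns of $\mathbf X$. Then $r\le d+1$, and $\Delta$ is the minimum in the theorem. Compute $\mathbf w$ as in Lemma 7(b), draw $6m$ fresh independent uniform indices $i_s\in[n]$, and return

$$\widehat\tau=\frac1n\sum_{i=1}^nw_i+\frac1{6m}\sum_{s=1}^{6m}(v_{i_s}-w_{i_s}).$$

Given $\mathbf z$ and $\mathbf w$, this has mean $\overline v$ and variance at most $\|\mathbf v-\mathbf w\|_2^2/(6mn)$. So $\widehat\tau$ is unbiased. By Lemma 7(b), (6) and $n\ge2m$,

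$$\mathbb E\big[(\widehat\tau-\tau)^2\big]\le\frac{\|\boldsymbol\mu\|_2^2}{n^2}+\frac{\Delta+\|\boldsymbol\mu\|_2^2}{2mn}\le\frac{\Delta+\|\boldsymbol\mu\|_2^2}{mn}.\qquad\square$$

## C Parameters of the Original Algorithm

Algorithm 1 of [5] regresses the observed outcomes $\mathbf u/2$ with penalty $\lambda$, after scaling the rows in the training half by $2$. (The weight of the remaining rows is misprinted there and should be $0$.) Its two coefficient vectors are therefore $\mathbf b_S/2$ and $\mathbf b_{\overline S}/2$ with $\rho=\lambda/4$, and its output is our $\widehat\tau$.

The proof in [5] takes $\lambda=100\zeta^2\log n$, and the statement (1) corresponds to $\lambda=100\zeta^2\log(n/\delta)$. Theorem 1 gives (1) for both.

The pseudocode in [5] instead lists $\lambda=6\zeta^2\log(n/\delta)/\epsilon^2$. This still has $\rho\ge\zeta^2$. So for every $\epsilon$, inequality (2) gives (1) with $\lambda$ in place of $100\log(n/\delta)\zeta^2$, which is the bound that the argument of [5] yields for this value. For $\epsilon\ge1/5$, Theorem 1 gives (1) exactly as stated.

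With the pseudocode's value, (1) as stated cannot hold for all $\epsilon$. Take $d=1$, $\mathbf X=\boldsymbol\mu=\mathbf 1$, $\mathbf t=\mathbf 0$ and $\delta=\frac12$. Choosing $b=1$ shows that the right side of (1) is at most $1600\log(2n)/n^2$. For fixed $n$ and $\epsilon\to0$, every $\mathbf b_T$ tends to zero, so $n(\widehat\tau-\tau)\to\sum_iz_i$ uniformly.

For large $n$, the central limit theorem gives $|\sum_iz_i|\ge\sqrt n/4$ with probability at least $\frac34$. Conditioned on any event of probability at least $\frac12$, the second moment of $\sum_iz_i$ is then at least $n/64$. This contradicts (1) for $n$ large and $\epsilon$ small. We therefore read the theorem with the penalty used in its proof in [5].
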